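\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\eps}{\varepsilon}

\title{Multipoint Quantization with the Fewest Points:\\ Floating Point without Floating Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multipoint quantization replaces a weight vector in $\R^d$ by a linear combination of $n$ vectors with $b$-bit entries. Liu et al.\ proved that a greedy construction converges exponentially in $n$, at an unspecified rate. Later residual expansions reach relative error $\eps$ with $O(1+\log(d/\eps)/b)$ points. We show that the optimal worst-case number of points is
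\[
\Theta\Big(\min\Big\{d,\ 1+\frac{\log(d/\eps)}{b+\log\kappa}\Big\}\Big),
\qquad \kappa=1+\frac{\log d}{\log(1/\eps)},
\]
for all $d,b\ge2$ and $\eps\le1/2$. We also find the leading constant when $b+\log(1/\eps)=o(\log d)$. For fixed $b$ and $\eps$, the answer is $(1-\eps^2+o(1))\log d/\log\log d$. The upper bounds come from an explicit algorithm whose coefficients cancel one another and emulate a floating-point format. In contrast, repeatedly rounding the residual takes $\Omega(\log d/b)$ points, however the scales are chosen. Finally, for $d\ge 2^{2b-1}$, we prove that the greedy construction takes $\Theta(\log d\cdot\log(1/\eps)/b)$ points in the worst case.
\end{abstract}

\section{Introduction}
Much of the cost of running a deep neural network lies in storing weight vectors and taking dot products with them. Quantization lowers both costs by using short integers. Its main obstacle is that the entries of one vector can differ widely in size, while a short integer format covers only a narrow range.

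\emph{Multipoint quantization} \citep{liu2021} addresses this obstacle with a single integer format. A weight vector is approximated by a linear combination of $n$ low-bit vectors, called points. Memory and computation are roughly proportional to $n$, so the basic question is how many points a given accuracy requires.

The main theorem of \citet{liu2021} gives a first answer. For ternary points chosen greedily, it bounds the error by $O(e^{-cn}+\eta)$. Here $c>0$ is unspecified, and $\eta$ bounds the step of a grid search, which must also resolve the gaps between the magnitudes in the residual. Residual expansions that scale by the largest entry have an explicit guarantee \citep{yvinec2022}: at a fixed bit width, $O(\log d+\log(1/\eps))$ points give relative error $\eps$ in dimension $d$. The term $\log d$ looks unavoidable. The entries that matter can occupy about $\frac12\log d$ binary orders of magnitude, and each point appears to serve only a bounded number of them.

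In this paper, we show that this term can be beaten, and we determine the optimum. We propose \emph{Walsh multipoint quantization}, in which $s$ coefficients of similar size are chosen so that their signed sums have very different sizes. A block of $s$ points then serves on the order of $s\log s$ orders of magnitude. Several interleaved blocks give each weight several significant digits, as in a floating-point format. Inference still consists of $n$ low-bit dot products and one linear combination.

We prove a matching lower bound for all multipoint approximations. It holds up to an absolute constant for every dimension, bit width and accuracy $\eps\le1/2$, and up to a factor $1+o(1)$ in high dimension. We also settle the order of the exponent in the greedy bound: it is $b/\log d$ once $d$ exceeds about $2^{2b-1}$.

\section{Related Works}
Sums of scaled binary or ternary vectors were used by \citet{guo2017} and \citet{kundu2017}, and \citet{liu2021} developed the post-training method for general bit widths. \citet{yvinec2022} prove exponential convergence of residual expansions with an explicit base. This is the best earlier bound on the number of points that we know. For a single point, \citet{wei2026} compute the optimal scale exactly, in linear time for a fixed codebook. \citet{zadeh2026} study the worst-case angle to a single point and identify the scale $1/\sqrt{\log d}$ of its cosine. Like their harmonic witness, our hard vectors spread their energy evenly over many magnitudes. Methods that use orthogonal transforms \citep[e.g.,][]{cherniuk2026} work with a different representation, and our lower bounds do not concern them.

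Our tools come from combinatorics. A logarithmic saving through cancellation is classical in coin weighing \citep{lindstrom1965,cantor1966}. The triangular Fourier structure that we use appears in the detecting matrices of \citet{bshouty2009} and, with rapidly growing Fourier coefficients, in the threshold gates of \citet{hastad1994}. Our packing lemma is an entropy form of the counting argument of \citet{erdos1963}. \citet{moulton2001} and \citet{develin2001} showed that a geometric progression can lie in the subset sums of a smaller set. Our problem adds two requirements. (1) Every real number in a long range must be approximated to a prescribed relative accuracy, and we need the best trade-off between range and accuracy. (2) The lower bound must allow the coefficients to depend on the vector, and must allow some entries to be approximated badly.

\section{Method}
We first fix the model, then give the construction, and then account for its cost. Logarithms have base $2$, and $\|\cdot\|$ is the Euclidean norm. The symbols $\asymp$ and $\gtrsim$ hide absolute constants.

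\subsection{Preliminaries: Multipoint Quantization}
For $b\ge2$, put $m=2^{b-1}-1$ and $\Q=\{-m,\dots,m\}$. Up to scaling, this is the centered grid of \citet{liu2021}. Let $[\cdot]_\Q$ denote entrywise rounding to a nearest element of $\Q$. An \emph{$n$-point approximation} of $\w\in\R^d$ is a vector
\[
\tilde\w=\sum_{i=1}^n a_i\q_i,\qquad a_i\in\R,\quad \q_i\in\Q^d .
\]
Both the coefficients and the points may depend on $\w$. We call the entries of the points \emph{digits}.

\begin{definition}
For $0<\eps<1$, $N(d,b,\eps)$ is the least $n$ such that every $\w\in\R^d$ has an $n$-point approximation with $\|\w-\tilde\w\|\le\eps\|\w\|$.
\end{definition}

A \emph{residual scheme} chooses scales $a_i>0$ in any way and sets
\begin{equation}\label{eq:res}
\rr_0=\w,\qquad \q_i=[\rr_{i-1}/a_i]_\Q,\qquad \rr_i=\rr_{i-1}-a_i\q_i .
\end{equation}
The \emph{greedy scheme} chooses $a_i$ to minimize $\|\rr_i\|$. This is the minimization that \citet{liu2021} carry out by grid search. We write $G_n(d,b)$ for the supremum of $\|\rr_n\|/\|\w\|$ over all $\w\neq0$ and all greedy runs. The choice $a_i=\|\rr_{i-1}\|_\infty/m$ is the residual expansion of \citet{yvinec2022} on this grid. It satisfies $\|\rr_i\|_\infty\le\|\rr_{i-1}\|_\infty/(2m)$, and hence
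\begin{equation}\label{eq:rex}
\|\rr_n\|\le\sqrt d\,(2m)^{-n}\|\w\| .
\end{equation}

\subsection{Walsh Multipoint Quantization}
Fix integers $\ell\ge0$ and $p\ge1$, and put $s=2^\ell$ and $n=ps$. The points form $p$ blocks of size $s$. They are indexed by pairs $(c,x)$, with $c\in\{1,\dots,p\}$ and $x\in\{-1,1\}^\ell$. For $S\subseteq\{1,\dots,\ell\}$, let $\chi_S(x)=\prod_{k\in S}x_k$ be the Walsh character and let $x_S$ be the restriction of $x$ to $S$.

List the subsets of $\{1,\dots,\ell\}$ as $T_1,\dots,T_s$, in order of nonincreasing size. A \emph{position} is an integer $i=(k-1)p+c$ with $1\le k\le s$ and $1\le c\le p$. Its set is $S_i=T_k$ and its block is $c_i=c$. Any $p$ consecutive positions belong to distinct blocks. For $\w\ne0$ and $1\le i\le n$, define
\begin{equation}\label{eq:R}
R_1=\|\w\|_\infty,\qquad R_{i+1}=\frac{R_i}{2m\,2^{|S_i|}},\qquad U_i=\frac{R_i-R_{i+1}}m .
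\end{equation}
The coefficients of the approximation are
\begin{equation}\label{eq:a}
a_{c,x}=\frac1s\sum_{i:\,c_i=c}U_i\,\chi_{S_i}(x).
\end{equation}

To use position $i$ for an entry of $\w$, we give that entry digits of the form $\chi_{S_i}(x)g(x_{S_i})$ in block $c_i$, where $g$ takes values in $\Q$. The block then contributes $\sum_y g(y)\omega_i(y)$, where
\begin{equation}\label{eq:omega}
\omega_i(y)=\sum_{x:\,x_{S_i}=y}a_{c_i,x}\,\chi_{S_i}(x),\qquad y\in\{-1,1\}^{S_i}.
\end{equation}
If $S_i$ is empty, there is exactly one such $y$. All the larger terms $U_k$, $k<i$, cancel in \eqref{eq:omega}. As a result, position $i$ can reduce an error of size $R_i$ to one of size $R_{i+1}$. Algorithm~\ref{alg} starts each entry at the position matching its magnitude, which plays the role of an exponent. It then uses $p$ consecutive positions, which play the role of a mantissa.

\begin{algorithm}[t]
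\caption{Walsh Multipoint Quantization}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\w\ne0$, bit width $b$, block size $s=2^\ell$, number of blocks $p$.
\STATE Compute \eqref{eq:R}--\eqref{eq:omega}, and set every $\q_{c,x}$ to zero.
\FOR{$j=1,\dots,d$}
\STATE Set $\rho\leftarrow w_j$. Let $i_0$ be the largest index in $\{1,\dots,n+1\}$ with $|w_j|\le R_{i_0}$.
\FOR{$i=i_0,\dots,\min\{i_0+p-1,n\}$}
\FOR{$y\in\{-1,1\}^{S_i}$}
\STATE Set $g\leftarrow[\rho/\omega_i(y)]_\Q$ and $\rho\leftarrow\rho-g\,\omega_i(y)$.
\STATE For every $x$ with $x_{S_i}=y$, set entry $j$ of $\q_{c_i,x}$ to $\chi_{S_i}(x)g$.
\ENDFOR
\ENDFOR
\ENDFOR
\STATE Return $\tilde\w=\sum_{c,x}a_{c,x}\q_{c,x}$.
\end{algorithmic}
\end{algorithm}

For example, take $b=2$, $s=2$, $p=1$ and $R_1=8$. The coefficients are $3.5$ and $-2.5$. The first position produces the large values $\pm3.5$ and $\pm6$. The second uses equal digits and produces the small values $\pm1$.

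\subsection{Analysis of Overhead}
Algorithm~\ref{alg} takes $O(n^2+nd)$ arithmetic and rounding operations. It needs no search over scales. Its output consists of $nd$ digits and $n$ coefficients, and the coefficients depend on $\w$ only through the factor $\|\w\|_\infty$.

Cancellation requires accurate coefficients. Changing each by at most $\tau$ changes $\tilde\w$ by at most $nm\sqrt d\,\tau$ in norm. Since $|a_{c,x}|\le\|\w\|_\infty/m$, storing $O(\log(nd/\eps))$ bits per normalized coefficient adds at most $\eps\|\w\|$ to the error. Table~\ref{tab} compares the numbers of points.

\begin{table}[t]
\centering
\begin{tabular}{ll}
\toprule
Method & Worst-case number of points\\
\midrule
Greedy scheme & $\Theta(\log d\cdot\log(1/\eps))$\\
Residual scheme with the best scales & $\Theta(\log d+\log(1/\eps))$\\
Algorithm~\ref{alg} (optimal) & $\Theta\big((\log d+\log(1/\eps))/\log(2\kappa)\big)$\\
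\bottomrule
\end{tabular}
\caption{Points needed for relative error $\eps$, for fixed $b$, $d>2m^2$ and $2^{-d}\le\eps\le1/2$. Here $\kappa=1+\log d/\log(1/\eps)$. The upper bound in the second row is \eqref{eq:rex}.}\label{tab}
\end{table}

\section{Theoretical Analysis}
We begin with the guarantee for Algorithm~\ref{alg}. In the term that depends on the dimension, the base $2m$ of \eqref{eq:rex} becomes $2m\sqrt s$, and $s$ may grow with $n$.

\begin{theorem}[Superexponential Range]\label{thm:alg}
Let $s$ be a power of two, $p\ge1$ and $n=ps$. For every $\w\ne0$, Algorithm~\ref{alg} returns an $n$-point approximation with
\[
|w_j-\tilde w_j|\le\max\big\{(2m)^{1-p}|w_j|,\ (2m\sqrt s)^{-n}\|\w\|_\infty\big\}\qquad\text{for all }j.
\]
In particular, $\|\w-\tilde\w\|\le\big((2m)^{1-p}+\sqrt d\,(2m\sqrt s)^{-n}\big)\|\w\|$.
\end{theorem}

Appendix A contains the proof. Our main result, proved in Appendix B, says that a suitable block size makes the construction optimal among all multipoint approximations.

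\begin{theorem}[Optimal Number of Points]\label{thm:main}
Put $\kappa=1+\log d/\log(1/\eps)$.
\begin{enumerate}
\item[(a)] For all $d\ge2$, $b\ge2$ and $0<\eps\le1/2$,
\[
N(d,b,\eps)\asymp\min\Big\{d,\ 1+\frac{\log(d/\eps)}{b+\log\kappa}\Big\}.
\]
\item[(b)] Let $d\to\infty$, and let $b$ and $\eps$ vary so that $b+\log(1/\eps)=o(\log d)$ and $\limsup\eps<1$. Then
\[
N(d,b,\eps)=(1+o(1))\,\frac{(1-\eps^2)\log d}{2b+\log\kappa}.
\]
\end{enumerate}
\end{theorem}

No sharper analysis of the earlier methods could give this bound.

\begin{proposition}[Limit of Residual Schemes]\label{prop:res}
For $d\ge4$ there is a nonzero $\w\in\R^d$ such that, for all $n$ and all scales in \eqref{eq:res},
\[
\|\rr_n\|^2\ge\Big(1-\frac{n(b+3)}{\lfloor\frac12\log d\rfloor}\Big)\|\w\|^2 .
\]
\end{proposition}

To see the size of the gap, fix $b$ and a small $\alpha>0$, and allow $\alpha\log d$ points. On this vector, every residual scheme leaves at least a fraction $1-2\alpha(b+3)-o(1)$ of the squared norm. Theorem~\ref{thm:alg}, with $s=2^{\lceil2/\alpha\rceil}$ and $p=\lfloor\alpha\log d/s\rfloor$, gives relative error $O_\alpha(d^{-\alpha/s})$ on every vector.

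Last, we return to the greedy scheme. Part (a) below is a standard one-step estimate. It shows that a short list of scales removes both the additive term $\eta$ and the gap condition of \citet{liu2021}. Part (b) shows that the resulting exponent has the right order at every iteration count.

\begin{theorem}[Order of the Greedy Exponent]\label{thm:greedy}
Let $I=\lceil\log(2d)/(2\log(2m))\rceil$.
\begin{enumerate}
\item[(a)] Suppose that each step of a residual scheme, applied to the current residual $\rr$, is at least as good as the best of the scales $\|\rr\|_\infty/(m(2m)^k)$, $0\le k<I$. Then $\|\rr_n\|\le(1-\frac1{2I})^{n/2}\|\w\|$.
\item[(b)] If $d>2m^2$, then for every $n\ge1$,
\[
2^{-120\,nb/\log d}\ \le\ G_n(d,b)\ \le\ 2^{-nb/(16\log d)}.
\]
\end{enumerate}
\end{theorem}

Proposition~\ref{prop:res} and Theorem~\ref{thm:greedy} are proved in Appendices C and D. The greedy lower bound is built from the vector $(2m,1,\dots,1)$ with $2m^2$ ones. Two points represent it exactly. A greedy step, however, compromises between the large entry and the small ones, and only divides every magnitude by $3$. We combine on the order of $\log d/b$ rescaled copies so that each step makes substantial progress on only one of them.

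\section{Conclusions}
We determined the worst-case number of points in multipoint quantization and gave an explicit construction that attains it. Cancellation between coefficients beats every residual scheme, including the greedy one. The gain over \eqref{eq:rex} is asymptotic, and we make no claim about trained networks of present sizes. The leading constant remains open when $b$ or $\log(1/\eps)$ is comparable to $\log d$.

\appendix

\section{Proof of Theorem \ref{thm:alg}}
We first show that, for every position $i$ and every $y$,
\begin{equation}\label{eq:key}
0<\omega_i(y)\le2R_{i+1},\qquad m\sum_y\omega_i(y)=R_i-R_{i+1}.
\end{equation}
Insert \eqref{eq:a} into \eqref{eq:omega}. If $S_k\not\subseteq S_i$, the sum of $\chi_{S_k}(x)\chi_{S_i}(x)$ over $\{x:x_{S_i}=y\}$ vanishes, as one sees by flipping a coordinate in $S_k\setminus S_i$. Otherwise this sum equals $s2^{-|S_i|}\chi_{S_i\setminus S_k}(y)$. Hence
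\[
\omega_i(y)=2^{-|S_i|}\Big(U_i+\sum_{k:\ c_k=c_i,\ S_k\subsetneq S_i}U_k\,\chi_{S_i\setminus S_k}(y)\Big).
\]
Each character in the inner sum is nonconstant. Summing over $y$ therefore gives $U_i$, which is the identity in \eqref{eq:key}. By the ordering of the sets, each $k$ in the inner sum exceeds $i$. Telescoping and $R_i\ge2R_{i+1}$ give
\[
\sum_{k>i}U_k<\frac{R_{i+1}}m\le U_i .
\]
Thus $0<\omega_i(y)\le2^{-|S_i|}R_i/m=2R_{i+1}$, which proves \eqref{eq:key}.

One rounding in line 7 replaces $|\rho|$ by a number at most
\[
\max\{\omega_i(y)/2,\ |\rho|-m\omega_i(y)\}\le\max\{R_{i+1},\ |\rho|-m\omega_i(y)\}.
\]
Suppose that $|\rho|\le R_i$ before position $i$. By induction over the roundings and by \eqref{eq:key}, after that position we have
\[
|\rho|\le\max\Big\{R_{i+1},\ R_i-m\sum_y\omega_i(y)\Big\}=R_{i+1}.
\]

The positions used for entry $j$ lie in distinct blocks, so each digit is assigned at most once. All digits lie in $\Q$, because $\Q$ is symmetric. By \eqref{eq:omega}, the final value of $\rho$ is $w_j-\tilde w_j$. Therefore
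\[
|w_j-\tilde w_j|\le R_{\min\{i_0+p,\,n+1\}}.
\]
If $i_0+p\le n$, the maximality of $i_0$ gives $R_{i_0+p}\le(2m)^{1-p}R_{i_0+1}<(2m)^{1-p}|w_j|$. Otherwise the bound is $R_{n+1}$. The sets $S_i$ have average size $\ell/2$, so
\[
R_{n+1}=(2m)^{-n}2^{-n\ell/2}R_1=(2m\sqrt s)^{-n}\|\w\|_\infty .
\]
The Euclidean bound follows from the triangle inequality and $\|\w\|_\infty\le\|\w\|$. \qed

\section{Proof of Theorem \ref{thm:main}}
Write $N=N(d,b,\eps)$ and
\[
\lambda=\log\frac1\eps,\qquad \mu=\log(2m),\qquad L=\log\frac d\eps,\qquad \nu=\frac L{\lambda+\mu},\qquad D=2b+\log\kappa .
\]
Then $1\le b-1\le\mu\le b$ and $\kappa=L/\lambda=\nu(1+\mu/\lambda)$.

For part (b), we may pass to subsequences and assume that $\eps\to\eps_0\in[0,1)$. In that setting $\lambda$ is bounded away from zero, $L\sim\log d$, and $\nu,\kappa,D\to\infty$.

\subsection{Upper Bounds}
Let $\delta,\delta'\in(0,1)$ and $s=2^\ell$. Take the least $p$ with $(2m)^{1-p}\le\delta$ and $(2m\sqrt s)^{-ps}\le\delta'$. Theorem~\ref{thm:alg} gives entrywise error at most $\max\{\delta|w_j|,\delta'\|\w\|_\infty\}$, using at most
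\begin{equation}\label{eq:count}
s\Big(2+\frac{\log(1/\delta)}\mu\Big)+\frac{2\log(1/\delta')}{2\mu+\ell}
\end{equation}
points. With $\delta=\eps/2$ and $\delta'=\eps/(2\sqrt d)$, this yields
\begin{equation}\label{eq:upper}
N\le\frac{3s(\lambda+\mu)}\mu+\frac{\log d+2\lambda+2}{2\mu+\ell}.
\end{equation}

\paragraph{Part (a).}
The coordinate vectors show that $N\le d$. Now let $s$ be the largest power of two not exceeding $\max\{1,\sqrt\nu\}$. If $\nu\ge1$, the first term of \eqref{eq:upper} is
\[
\frac{3sL}{\nu\mu}\le\frac{3L}{s\mu}\le\frac{3L}{\mu+\ell}.
\]
If $\nu<1$, then $\ell=0$ and this term is at most $3+3L/\mu$. Since $\lambda\ge1$, the second term is at most $4L/(\mu+\ell)$. Also $\kappa\le4s^2(1+\mu)$, so
\[
b+\log\kappa\le2\mu+(2+2\ell+\mu)\le5(\mu+\ell).
\]
Hence $N\le3+35L/(b+\log\kappa)$.

\paragraph{Part (b).}
Let $s$ be the largest power of two not exceeding $\nu/(\log\nu)^2$. We have $\ell=\log\nu-O(\log\log\nu)$ and $0\le\log\kappa-\log\nu=O(\log(1+\mu))$. Since $\mu$ and $\log\nu$ are at most $D$, it follows that
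\begin{equation}\label{eq:asym}
2\mu+\ell=D+O(\log D)\sim D,
\qquad
s\le\frac{s(\lambda+\mu)}\mu\le\frac L{\mu(\log\nu)^2}=o\Big(\frac{\log d}D\Big).
\end{equation}
So \eqref{eq:upper} gives $N\le(1+o(1))\log d/D$. This is the claim if $\eps_0=0$.

Suppose $\eps_0>0$. Fix $0<\delta<\eps_0/2$ and an integer $B\ge1$. The entries with $|w_j|\le\delta\|\w\|_\infty/\sqrt d$ have total squared norm at most $\delta^2\|\w\|^2$, and we approximate them by zero. Put $\Gamma=(\sqrt d/\delta)^{1/B}$, and divide the other entries into the bands
\[
\Gamma^{-k}<|w_j|/\|\w\|_\infty\le\Gamma^{1-k},\qquad k=1,\dots,B.
\]
Keep the $B'=\lceil(1-\eps_0^2+3\delta^2)B\rceil\le B$ bands of largest norm. The others have total squared norm at most $(\eps_0^2-3\delta^2)\|\w\|^2$, and we approximate them by zero too.

Approximate each kept band with its own points, supported on that band, using \eqref{eq:count} with $\delta'=\delta/\Gamma$. Each entry of the band then has relative error at most $\delta$. By \eqref{eq:asym}, one band takes at most $(1+o(1))\log d/(BD)$ points. The total squared error is at most $(\eps_0^2-\delta^2)\|\w\|^2$, which is eventually below $\eps^2\|\w\|^2$. Thus $\limsup ND/\log d\le B'/B$. Letting $B\to\infty$ and $\delta\to0$ gives the bound $1-\eps_0^2$.

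\subsection{Lower Bounds}
For $\boldsymbol a\in\R^n$ and an integer $J\ge1$, let
\[
P_J=\{\langle\boldsymbol a,\boldsymbol z\rangle:\ \boldsymbol z\in\mathbb Z^n,\ \|\boldsymbol z\|_\infty\le Jm\}.
\]
Every entry of an approximation with coefficient vector $\boldsymbol a$ lies in $P_1$.

\begin{lemma}\label{lem:pack}
Let $A_0,\dots,A_{k-1}\subseteq P_J$ be nonempty. Suppose that, for each $i$, distinct elements of $A_i$ differ by more than $\sum_{j>i}\operatorname{diam}A_j$. Then
\[
\sum_i\log|A_i|\le\frac n2\log(19kJ^2m^2).
\]
\end{lemma}
\begin{proof}
A sum $\sum_ix_i$ with $x_i\in A_i$ determines its terms, as one sees at the first index where two choices differ. Fix a representing vector $\boldsymbol z$ for each element of $P_J$. Choose the $x_i$ independently and uniformly, and let $Z$ be the sum of their representing vectors. Since $\langle\boldsymbol a,Z\rangle=\sum_ix_i$, the entropy of $Z$ is $\sum_i\log|A_i|$.

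Each coordinate of $Z$ is an integer variable of variance $\sigma^2\le kJ^2m^2$. Its entropy equals the differential entropy of its sum with an independent uniform variable on $[0,1]$. By the Gaussian maximum entropy bound, this is at most $\frac12\log(2\pi e(\sigma^2+\frac1{12}))\le\frac12\log(19kJ^2m^2)$. Subadditivity of entropy finishes the proof.
\end{proof}

\begin{lemma}\label{lem:three}
Let $h,J\ge2$ be integers.
\begin{enumerate}
\item[(i)] If $k=\lfloor\log d/(2\log(2hJ))\rfloor\ge1$, then
$\displaystyle N\ge\Big(1-\frac{\eps^2}{(1-1/h)^2}\Big)\frac{2k\log J}{\log(19kJ^2m^2)}$.
\item[(ii)] If $k=\lfloor\log d/(2\log(4h))\rfloor\ge1$, then
$\displaystyle N\ge(1-16\eps^2h^2)\frac{2k\log(h+1)}{\log(19km^2)}$.
\item[(iii)] If $\eps\le1/4$, then $N\ge\frac18\min\{d,\lambda/b\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $\beta=2hJ$. For $0\le i<k$, give $\w$ exactly $\beta^{2i}$ entries equal to $\beta^{-i}$. This uses at most $\beta^{2k}\le d$ entries, and we set the rest to zero. Then $\|\w\|^2=k$. Take an $N$-point approximation with squared error at most $\eps^2k$.

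If $P_1$ misses the interval $[\beta^{-i}/h,\,2\beta^{-i}]$, level $i$ contributes at least $(1-1/h)^2$ to the squared error. So at most $\eps^2k/(1-1/h)^2$ levels are missed. For these, put $A_i=\{0\}$. For every other level, choose $x_i\in P_1$ in the interval and put $A_i=\{0,x_i,\dots,(J-1)x_i\}\subseteq P_J$. Distinct elements of $A_i$ differ by at least $\beta^{-i}/h$, while
\[
\sum_{j>i}\operatorname{diam}A_j\le\frac{2(J-1)}{\beta-1}\beta^{-i}<\frac{\beta^{-i}}h .
\]
Lemma~\ref{lem:pack} gives the claim.

(ii) Put $\beta=4h$. For $0\le i<k$ and each integer $1\le t\le h$, give $\w$ exactly $\beta^{2i}$ entries equal to $t\beta^{-i}$. This uses at most $h\beta^{2k}/(\beta^2-1)\le d$ entries, and we set the rest to zero. Then $\|\w\|^2\le kh^3$. Take an $N$-point approximation with relative error at most $\eps$.

Call $(i,t)$ good if $P_1$ has an element within $\beta^{-i}/4$ of $t\beta^{-i}$. Every other pair contributes at least $1/16$ to the squared error. If level $i$ has $h_i$ good pairs, then $\sum_ih_i\ge kh(1-16\eps^2h^2)$. Let $A_i$ consist of $0$ and one such element for each good pair at level $i$. These $h_i+1$ elements are at least $\beta^{-i}/2$ apart, while
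\[
\sum_{j>i}\operatorname{diam}A_j\le\frac{h+1/4}{4h-1}\beta^{-i}<\frac{\beta^{-i}}2 .
\]
By concavity, $\log(h_i+1)\ge(h_i/h)\log(h+1)$. Now apply Lemma~\ref{lem:pack} to these subsets of $P_1$.

(iii) At most $2^{bNd}$ subspaces are spanned by $N$ points. Every vector in the unit ball is within $\eps$ of one of them, and its projection lies in the unit ball of that subspace. Each such ball has an $\eps$-net of size at most $(3/\eps)^N$. Comparing volumes gives $2^{bNd}(3/\eps)^N(2\eps)^d\ge1$. Since $\lambda\ge2$,
\[
N\ge\frac{d(\lambda-1)}{bd+\lambda+\log3}\ge\frac{d\lambda/2}{bd+2\lambda}\ge\frac18\min\Big\{d,\frac\lambda b\Big\}.\qedhere
\]
\end{proof}

\paragraph{Part (a).}
Since $N\ge1$, it suffices to prove $N\gtrsim\min\{d,\,L/(b+\log\kappa)\}$. There are three cases.

Suppose $\lambda\le8$. If $\log d<8$, then $L\le16$ and there is nothing to prove. Otherwise use Lemma~\ref{lem:three}(i) with $h=4$ and $J=2$. The first factor is at least $5/9$, and $k=\lfloor\frac18\log d\rfloor$ satisfies $k\asymp L$ and $k\le\kappa$. The bound follows.

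Suppose $\lambda>8$ and $\log d\ge2\lambda$. Use Lemma~\ref{lem:three}(ii) with $h=\lfloor\eps^{-1/2}\rfloor$. Then
\begin{equation}\label{eq:h}
16\eps^2h^2\le16\eps\le\tfrac1{16},\qquad \lambda\le2\log(h+1)\le2\log(4h)\le\lambda+4 .
\end{equation}
Hence $1\le k\le\kappa$ and $k\lambda\ge\frac14\log d\ge L/6$. The bound follows again.

Suppose $\lambda>8$ and $\log d<2\lambda$. Then $L<3\lambda$, and Lemma~\ref{lem:three}(iii) suffices.

\paragraph{Part (b).}
If $\eps_0=0$, use Lemma~\ref{lem:three}(ii) with $h=\lfloor\eps^{-1/2}\rfloor$. Here $\lambda\to\infty$ and $\lambda=o(\log d)$. By \eqref{eq:h}, the first factor tends to $1$, the numerator is $(1+o(1))\log d$, and the denominator is at most $D+O(1)$.

If $\eps_0>0$, use Lemma~\ref{lem:three}(i) with fixed $h$ and $J$, where $1-1/h>\eps_0$. Now $k\le\log d=O(\kappa)$, so the denominator is again at most $D+O(1)$. Thus
\[
\liminf\frac{ND}{\log d}\ge\Big(1-\frac{\eps_0^2}{(1-1/h)^2}\Big)\frac{\log J}{\log(2hJ)}.
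\]
Let $J\to\infty$ and then $h\to\infty$. \qed

\section{Proof of Proposition \ref{prop:res}}
The \emph{gain} of a step on a set of entries is the decrease in their squared norm. A step of \eqref{eq:res} never increases the magnitude of an entry, because $0\in\Q$. At scale $a$, its gain on an entry of magnitude $x$ is at most $2max$, and is zero if $x\le a/2$.

Put $k=\lfloor\frac12\log d\rfloor$. For $0\le i<k$, give $\w$ exactly $4^i$ entries equal to $2^{-i}$, and set the rest to zero. Then $\|\w\|^2=k$. At any step, the gain on level $i$ is at most $\min\{1,2ma2^i\}$, and it is zero unless $a2^i<2$. For the levels with $a2^i<2$, the numbers $2ma2^i$ form a geometric progression of ratio $2$ below $2^{b+1}$. At most $b+1$ of them are at least $1$, and the others sum to less than $2$. So each step gains at most $b+3$. \qed

\section{Proof of Theorem \ref{thm:greedy}}
\subsection{Upper Bounds}
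At scale $a$, the gain on an entry of magnitude $x$ is at least
\[
\min\{x,ma\}^2-\min\{x,a/2\}^2 .
\]
Indeed, if $x\le ma$, the new magnitude is at most $\min\{x,a/2\}$. If $x>ma$, the gain is $ma(2x-ma)\ge(ma)^2$. Over the $I$ listed scales, these lower bounds telescope. The $I$ total gains therefore sum to at least
\[
\|\rr\|^2-d(2m)^{-2I}\|\rr\|_\infty^2\ge\|\rr\|^2/2 .
\]
One of them is at least $\|\rr\|^2/(2I)$, which proves (a).

If $d>2m^2$, the number rounded up in the definition of $I$ exceeds $1$. Hence $I\le\log(2d)/\log(2m)\le4\log d/b$, and $G_n\le e^{-n/(4I)}\le2^{-nb/(16\log d)}$.

\subsection{Lower Bound}
Put $\Lambda=10^8m^2$ and $K=\max\{1,\lfloor\log d/(2\log\Lambda)\rfloor\}$. We use $K$ groups of entries. For $0\le j<K$, group $j$ has
\begin{itemize}
\item $\Lambda^{2j}$ large entries of magnitude $u_j\Lambda^{-j}$, and
\item $2m^2\Lambda^{2j}$ small entries of magnitude $v_j\Lambda^{-j}/m$.
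\end{itemize}
The number of entries is $2m^2+1$ if $K=1$, and at most $\Lambda^{2K}$ in general, so they fit in dimension $d$. All other entries are zero. Group $j$ has squared norm $u_j^2+2v_j^2$. Initially $u_j=2$ and $v_j=1$. Since $\Q$ is symmetric, we track only the magnitudes of entries and digits.

\paragraph{The form is preserved.}
Let $(a,\q)$ be a greedy choice for $\rr\ne0$. Optimality of $a$ gives $\langle\rr-a\q,\q\rangle=0$. Suppose that some magnitude were halfway between $ka$ and $(k+1)a$, with $0\le k<m$. Both roundings would be optimal with the same $a$. They contribute $ka/2$ and $-(k+1)a/2$ to this inner product, so they cannot both make it zero. Thus no rounding is tied, and equal magnitudes receive equal digits. Every residual therefore has the form above.

\paragraph{The invariant.}
Write $V=\max_jv_j$, which never increases. We prove by induction that, at all times,
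\begin{equation}\label{eq:inv}
1.9\,v_j\le u_j\le2.1\,v_j\quad\text{and}\quad v_j\ge V/5>0\qquad\text{for all }j.
\end{equation}
Assume that \eqref{eq:inv} has held up to the current time. For a scale $a$, put $t_j=ma\Lambda^j$.

\paragraph{The gain on one group.}
Drop the index $j$. If the large and small entries receive digits $\alpha$ and $\beta$, the new squared norm of the group is $(u-t\alpha/m)^2+2(v-t\beta)^2$. For $(\alpha,\beta)=(m,1)$, the gain is
\begin{equation}\label{eq:gain}
g-3(t-t^*)^2,\qquad\text{where}\quad t^*=\frac{u+2v}3,\quad g=\frac{(u+2v)^2}3\in[5.07v^2,\ 5.604v^2].
\end{equation}
If nearest rounding gives any other pair, the gain is at most $4.41v^2$. There are three cases.
\begin{itemize}
\item If $t\le2v/3$, then $\alpha=m$, and the gain is at most $2ut-t^2+2v^2\le4.36v^2$.
\item If $2v/3<t<u$, then $\alpha=m$ and $\beta\le1$. So $\beta=0$, and the gain is at most $u^2\le4.41v^2$.
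\item If $t\ge u$, then $\beta\le1$. For $\beta=0$, the gain is at most $u^2$. For $\beta=1$, it is at most $u^2+2(2tv-t^2)\le4uv-u^2\le4v^2$.
\end{itemize}

\paragraph{One greedy step.}
Let $i$ be the largest index of a group that receives a nonzero digit. We say that group $i$ is \emph{selected}. Groups $j>i$ do not change. We have $a\le2u_i\Lambda^{-i}$, so $t_i\le4.2mV$. The gain on an entry is at most $2ma$ times its magnitude. Hence the total gain on the groups $j<i$ is at most
\[
\sum_{j<i}2t_j(u_j+2mv_j)\le\frac{(8.2mV)(4.2mV)}{\Lambda-1}\le10^{-5}v_i^2,
\]
where we used $V\le5v_i$. A point supported on group $j$ can achieve the gain $g_j$ of \eqref{eq:gain}. By optimality, the gain on group $i$ is therefore at least $\max_jg_j-10^{-5}v_i^2$. This exceeds $4.41v_i^2$, so its digits are $(m,1)$. Now \eqref{eq:gain} gives $3(t_i-t_i^*)^2\le10^{-5}v_i^2$ and $5.61v_i^2\ge5.07V^2$. Thus
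\[
|t_i-t_i^*|\le0.002\,v_i,\qquad v_i\ge0.95\,V .
\]
The new parameters are $u_i'=u_i-t_i>0$ and $v_i'=t_i-v_i$. They satisfy
\begin{equation}\label{eq:reset}
v_i'\ge0.298\,v_i\ge0.28\,V,\qquad |u_i'-2v_i'|=3|t_i-t_i^*|\le0.021\,v_i' .
\end{equation}
So \eqref{eq:inv} holds for group $i$ after the step. For $j<i$, we have $mt_j\le4.2m^2V/\Lambda<v_j$. All digits in such a group equal $m$, and
\begin{equation}\label{eq:drift}
u_j'=u_j-t_j>0,\qquad v_j'=v_j-mt_j>0 .
\end{equation}

\paragraph{The drift between selections.}
Fix $j\ne i$. Let bars denote values just after the last selection of group $j$, or initial values if it has not been selected. By \eqref{eq:reset} or the initial condition,
\[
|\bar u_j-2\bar v_j|\le0.021\,\bar v_j,\qquad \bar v_j\ge0.28\,\bar V .
\]
Since then, group $j$ has changed only at steps that selected a group of larger index. If $j=K-1$, there are no such steps. Otherwise, each such step decreased $u_{j+1}$ by $t_{j+1}=\Lambda t_j$ and left it positive. No step increases $u_{j+1}$. Summing over these steps, including the current one if $i>j$, gives
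\[
\sum t_j\le\bar u_{j+1}/\Lambda\le10.5\,\bar v_j/\Lambda,
\]
by \eqref{eq:inv} at the earlier time. By \eqref{eq:drift}, each of $u_j$ and $v_j$ has decreased by at most $10^{-6}\bar v_j$ in total. Since $V$ never increases, \eqref{eq:inv} holds for group $j$ after the current step. This completes the induction.

\paragraph{The rate.}
A selection, together with the drift preceding it, multiplies $v_j$ by at least $0.298(1-10^{-6})>1/4$. In $n$ steps, some group is selected at most $n/K$ times, and it ends with $v_j\ge\frac12\,4^{-n/K}$. Since $\|\w\|^2=6K$,
\[
G_n\ge\frac{4^{-n/K}}{2\sqrt{6K}}\qquad\text{for all }n .
\]
Any consecutive part of a greedy run is a greedy run, so $G_{kn}\le G_n^k$. Apply the last bound to $kn$ steps, take $k$-th roots and let $k\to\infty$. This gives $G_n\ge4^{-n/K}$. Finally, $\log\Lambda\le25+2b\le15b$, so $K\ge\log d/(4\log\Lambda)\ge\log d/(60b)$. Hence $G_n\ge2^{-120\,nb/\log d}$. \qed

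\end{document}
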